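\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\cov}{\textnormal{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bi}{\mathbf{i}}

\begin{document}

\title[Network CLT with Strong Interactions]{Central Limit Theory for Strategic Network Formation: Optimal Rates and Complementarities of Any Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
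We prove a Berry--Esseen theorem for subgraph moments in the sparse model of strategic network formation of Menzel (2021). The network may be selected by any local adjustment process, run for an unlimited number of rounds. If a stability index of the limiting model is below one, the normal approximation to a nondegenerate moment has error $O(n^{-1/2})$, which is optimal. Attributes may be continuous, taste shocks may be Gaussian, and equilibria need not be locally unique. For strategic complements we verify the condition at every strength of interaction: the least and greatest pairwise stable networks satisfy it for almost every value of the payoff intercept. For these networks the condition is also necessary for the link count to have the mean predicted by the limiting model and a variance of order $n$.\\[4pt]
\noindent\textbf{JEL Classification:} C12, C31, C57, D85\\
\textbf{Keywords:} Network Formation, Pairwise Stability, Berry--Esseen Bound, Strategic Complements
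\end{abstract}

\maketitle

\section{Introduction}

When the value of a link depends on the other links of the two partners, a shock to one agent can alter decisions far away in the network. A new link makes its endpoints more attractive, which draws further links, and so on. Data usually come from a single large network, so inference requires a central limit theorem (CLT) that accounts for such chains of responses.

The difficult case is that of strong interactions. The links that could respond to other links then form a connected set containing a positive fraction of all agents, and the network cannot be split in advance into small independent games. There are typically exponentially many equilibria. This paper gives a distribution theory for that case.

\subsection*{Contribution}

Our starting point is Theorem 5.2 of Menzel (2021), a CLT for moments of a sparse pairwise stable network. That theorem puts no explicit bound on the strength of interactions. It assumes instead that an aggregate fixed-point mapping is single-valued and continuously differentiable, with regular fixed points, and these conditions must be verified case by case. It also requires finitely many types, selection by a signal independent of payoffs, and a tail condition that excludes Gaussian shocks. It gives no rate of convergence.

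We obtain three results in the same model.

First, we define an index $\rho$ that measures how far a disturbance travels in the limiting network. If $\rho<1$, nondegenerate network moments satisfy a Berry--Esseen bound of the optimal order $n^{-1/2}$ (Theorem \ref{thm:be}). Interaction effects may have either sign and any finite radius. Types are unrestricted, shocks may be Gaussian, and selection may depend on nearby payoffs. No fixed-point mapping enters the assumptions.

Second, for strategic complements of any strength we prove that the least and greatest pairwise stable networks have $\rho<1$ for almost every intercept (Theorem \ref{thm:comp}). Their CLT therefore holds under primitive conditions on payoffs alone. It yields one-sided critical values that are valid under every selection rule and cannot be improved (Corollary \ref{cor:any}).

Third, the condition is sharp for those networks. It holds if and only if the mean degree converges to its value in the limiting model and the number of links has variance $O(n)$.

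Some differences in scope should be stated. We standardize by the exact mean and variance, and do not expand the mean around its limit. For interactions of mixed sign, $\rho<1$ remains an assumption, and we do not claim that it follows from Menzel's regularity condition. Finally, we allow bounded edge-specific effects, but not effects that diverge with $n$.

\subsection*{Literature}

The model, its extreme-value limit, and the use of potential values on a pre-network are due to Menzel (2016, 2021). The other closest result is the CLT of Leung and Moon (2026), which builds on Leung (2019). Their model is spatial, and they require the graph of non-robust links to be subcritical. Example \ref{ex:deg} shows that the analogous requirement here implies $\rho<1$, and that it fails under strong complementarities which our results cover. Gao and Li (2026) obtain conservative finite-sample tests without approximating the sampling distribution. Miyauchi (2016) uses extremal equilibria to bound moments. For actions on an exogenous network, Amini and Wu (2026) study local limits of equilibria, and Lunde (2026) gives Berry--Esseen bounds for subsample means under contraction or after finitely many rounds.

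In probability, Janson and Luczak (2008) prove a CLT for the $k$-core, the outcome of one particular monotone process. Cao (2021) proves CLTs for optimization problems on sparse random graphs that can be approximated locally. Cooley, Lee and Ravelomanana (2021) show that message passing with a finite alphabet and a stable limit nearly terminates after boundedly many rounds. We share with them the idea that late changes form a subcritical process. Their conclusion is at the scale of a law of large numbers, while we need joint bounds on the influence of individual agents. To our knowledge, no earlier CLT covers general local complementarities of arbitrary strength under primitive conditions. Sources for specific techniques are given where we use them.

Section 2 sets out the model. Section 3 defines $\rho$ and shows that shocks have local effects when $\rho<1$. Section 4 relates $\rho$ to the response of the mean degree to the intercept. Section 5 states the main results, and Section 6 concludes. Proofs are in the appendices.

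\section{Setup}

A network $\bL$ is a simple undirected graph on the nodes $1,\dots,n$, which we identify with its set of links. Node $i$ has attributes $x_i$. In any graph, the ball $B(v,k)$ is the union of the paths of length at most $k$ starting at $v$, and $|B(v,k)|$ is its number of nodes. Fix an integer $r\geq1$. The \emph{neighborhood} of a link $ij$ is $B(i,r)\cup B(j,r)$. Constants $C$ do not depend on $n$ and may change from line to line.

\subsection{Network Moments}

Fix $D\geq2$ and a nonempty set $\mathcal{A}$ of graphs on $D$ labeled nodes. Let $\kappa$ be the largest number of components of a graph in $\mathcal{A}$, counting isolated nodes. For a measurable function $h$ with $|h|\leq1$, define
\begin{equation}\label{eq:moment}
\hat m_n(\bL):=n^{-\kappa}\sum_{\bi}\one\{\bL_{|\bi}\in\mathcal{A}\}\,h(x_{i_1},\dots,x_{i_D}).
\end{equation}
The sum is over $D$-tuples $\bi$ of distinct nodes, and $\bL_{|\bi}$ is the subnetwork they induce. Up to a deterministic factor, these are the moments of Menzel (2021).

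\subsection{Structural Model}

Agent $i$ \emph{accepts} the link $ij$ at $\bL$ if
\[\beta+u_{ij}(\bL)+\sigma\varepsilon_{ij}\geq MC_i,\qquad MC_i:=\sigma\max_{k\leq J}\varepsilon_{i0,k}.\]
Here $\beta$ is an intercept and $J$ is the integer closest to $\sqrt n$.

\begin{ass}\label{ass:u}\textbf{(Payoffs)}
The $x_i$ are i.i.d.\ in a standard Borel space. The term $u_{ij}(\bL)$ is a fixed measurable function of the neighborhood of $ij$ in $\bL+\{ij\}$, with its attributes and with $i$ and $j$ distinguished. It is invariant to renaming nodes, and $|u_{ij}|\leq\bar U-1$ for a constant $\bar U$.
\end{ass}

\begin{ass}\label{ass:eps}\textbf{(Taste Shocks)}
The shocks are i.i.d.\ and independent of attributes. Their c.d.f.\ $G$ has a density $g$ that is positive on some $[s_0,\infty)$. With $a:=(1-G)/g$, we have $a(s)\leq Ca(s')$ for $s\geq s'\geq s_0$, and for every real $v$,
\[\frac{1-G(s+a(s)v)}{1-G(s)}\to e^{-v},\qquad\frac{g(s+a(s)v)}{g(s)}\to e^{-v}\qquad(s\to\infty).\]
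The scale is $\sigma=1/a(b_n)$, where $b_n=G^{-1}(1-n^{-1/2})$.
\end{ass}

No rate is imposed on these limits. The Gumbel, exponential, logistic, gamma and normal distributions all qualify.

Put $w_{ij}:=\beta+\bar U+\sigma\varepsilon_{ij}-MC_i$, so that $i$ accepts exactly when $w_{ij}\geq\bar U-u_{ij}(\bL)$. The \emph{pre-network} $\bN$ consists of the pairs with $w_{ij}\geq0$ and $w_{ji}\geq0$. Given marginal costs, its links are independent with probabilities $q_iq_j$, where $q_i:=\P(w_{ij}\geq0\mid MC_i)$. A link is \emph{always acceptable} if $\min(w_{ij},w_{ji})\geq2\bar U$, and \emph{never acceptable} if this minimum is below $1$.

\subsection{Solution Concept}

A network is \emph{pairwise stable} if it consists of exactly those links that both endpoints accept at that network (Jackson and Wolinsky, 1996). Every such network lies in $\bN$.

To describe selection, let $\omega_i$ and $\omega_{ij}$ be further independent uniform variables. Node $i$ carries the \emph{mark} $(x_i,\omega_i)$, and the end at $i$ of a link $ij\in\bN$ carries the mark $(w_{ij},\omega_{ij})$.

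\begin{dfn}\textbf{(Local Adjustment)}
A \emph{local adjustment process} is a sequence $\bL^0,\bL^1,\ldots\subset\bN$ in which the state of each link at date $t$ is a function of its marked neighborhood in $\bN$ and of the states of the links in that neighborhood before $t$. The function is measurable and invariant to renaming nodes. It may depend on $t$ but not on $n$. We set $\bL^\infty:=\liminf_t\bL^t$.
\end{dfn}

\begin{ex}\textbf{(T\^atonnement)}
Each link has an initial state and an infinite set of revision dates, both determined by its own marks. At a revision date it is made present if both endpoints accept it, and absent otherwise. Whenever the process comes to rest, $\bL^\infty$ is pairwise stable.
\end{ex}

\begin{ex}\label{ex:ext}\textbf{(Extremal Equilibria)}
Links are \emph{strategic complements} if $u_{ij}(\bL)$ is nondecreasing in $\bL$. The \emph{upward} process starts from the empty network and at each date adds every link accepted by both endpoints. The \emph{downward} process starts from $\bN$ and at each date deletes every link that an endpoint rejects. By monotonicity, they converge to the least and the greatest pairwise stable network. We call them the \emph{extremal processes}.
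\end{ex}

\section{Potential Values and the Transmission of Shocks}

\subsection{Limiting Neighborhoods}

Let $\lambda:=2e^{2(\beta+\bar U)}$. Let $\mathcal{P}_k$ be the mixed Poisson distribution with random mean $\lambda\Gamma_k/2$, where $\Gamma_k$ is gamma with shape $k$ and unit scale.

The \emph{limiting tree} $T$ has a root $o$ with $\mathcal{P}_1$ children, and every other node independently has $\mathcal{P}_2$ children. All marks are independent, with each $w_{ij}$ standard exponential. A local adjustment process is well defined on $T$.

A \emph{branch} is a locally finite marked rooted tree with one additional marked link end at its root, called the stem. A \emph{random branch} is distributed as the subtree of a non-root node of $T$.

\begin{lem}\label{lem:local}\textbf{(Neighborhoods)}
Under Assumptions \ref{ass:u} and \ref{ass:eps}, $\E(\sqrt n q_1)^k\leq C^kk!$ for all $k$. For each $R$, the marked ball $B(1,R)$ of $\bN$ converges in total variation to the ball $B(o,R)$ of $T$, and every moment of $\sum_{i\in B(1,R)}(1+\sqrt nq_i)$ is bounded in $n$.
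\end{lem}

\subsection{Stability}

A \emph{spine} is a marked path $1,\dots,\ell$ with side branches attached to its nodes. In the random spine $T_\ell$, each path node independently has $\mathcal{P}_3$ side branches, which are independent random branches, and the remaining marks are distributed as in $T$. This is the environment of a typical path in $T$.

The balls $B(1,r)$ and $B(\ell,r)$ are the left and right \emph{collars} of the spine. If the states of the collar links are prescribed at all dates, the adjustment rule determines the histories of all other links.

\begin{dfn}\textbf{(Stability Index)}
A spine \emph{transmits} if two prescriptions that agree on the right collar produce different histories on $B(\ell,2r)$. By convention it also transmits if $\ell\leq4r$. Let $\pi_\ell$ be the probability that $T_\ell$ transmits, and define
\[\rho:=\limsup_{\ell\to\infty}\,(\lambda^\ell\pi_\ell)^{1/\ell}.\]
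\end{dfn}

The expected number of paths of length $\ell$ from a node is proportional to $\lambda^\ell$. Thus $\rho$ is the growth rate of the expected number of paths along which a disturbance can reach that node.

\begin{ex}\label{ex:deg}\textbf{(Non-Robust Links)}
Let $r=1$, and call a link robust if its marks determine whether both endpoints accept it, whatever the network. Under t\^atonnement, a robust link on the path and away from its ends blocks transmission. So $\rho<1$ whenever the expected number of non-robust paths decays geometrically in their length.

Now take $u_{ij}(\bL)=\theta\one\{j\text{ has a neighbor other than }i\}$ with $\theta>0$. The non-robust links have branching number $2e^{2\beta}(e^{2\theta}-1)$, which is unbounded in $\theta$. Also, a positive fraction of nodes lie on isolated two-link paths where each link is accepted only in the presence of the other, so equilibria are not locally unique. Theorem \ref{thm:comp} nevertheless gives $\rho<1$ for the extremal processes, for every $\theta$ and almost every $\beta$.
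\end{ex}

\subsection{Potential Values}

A branch affects the rest of a network only through its responses near its root. The next definition is a dynamic version of Menzel's potential values. It is close to the dynamic cavity method; see Kanoria and Montanari (2011).

\begin{dfn}\textbf{(Potential Value)}
Two branches have the same \emph{potential value}, written $\tau\approx\tau'$, if their balls of radius $2r$ around the root, stems included, have a mark-preserving isomorphism with the following property. Every prescription of histories on the ball of radius $r$ produces corresponding histories on the balls of radius $2r$.
\end{dfn}

\emph{Gluing} at a marked node means joining the stems of given branches to marked link ends at that node. The result is a branch if one link end is left over as the stem, and a tree if none is.

\begin{lem}\label{lem:sub}\textbf{(Substitution)}
(a) The potential value of a glued branch depends on the inputs only through their potential values. So do the histories of the links at the root of a glued tree.

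(b) Attach a branch, or nothing, to node $1$ of a spine, and root the result at $\ell$ with a given stem. If the spine does not transmit, the potential value does not depend on what was attached.

(c) If the subtrees at depth $s$ of a random branch are replaced by independent random branches, its potential value changes with probability at most $\lambda^s\pi_s$.
\end{lem}

\subsection{Localization}

Collect the primitives of agent $i$ in $Y_i:=(x_i,\omega_i,MC_i,(\varepsilon_{ij},\omega_{ij})_{j\neq i})$. These vectors are independent. Let $Y'$ and $Y''$ be independent copies of $Y=(Y_i)_i$. For a set $A$ of nodes, an \emph{$A$-hybrid} is a profile that uses one of $Y_i,Y_i',Y_i''$ at each $i\in A$, and $Y_i$ elsewhere.

\begin{prp}\label{prp:loc}\textbf{(Localization)}
Suppose Assumptions \ref{ass:u} and \ref{ass:eps} hold and $\rho<1$. For each set $A$ of $p$ nodes, there is a random partition of all nodes into \emph{clusters} with the following properties.

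(a) If two $A$-hybrids agree on a cluster, they give the same histories to all links at nodes of that cluster.

(b) Nodes of $A$ that are adjacent in the pre-network of some $A$-hybrid lie in the same cluster.

(c) For every $k\geq1$, $\P(A\text{ meets at most }k\text{ clusters})\leq C_p\,n^{k-p}$.
\end{prp}

This is the main technical step, and it is proved in Appendix A. The bound in (c) has the same order as for the components of a subcritical random graph. It holds although $\bN$ may have a giant component and the process runs forever.

\section{Aggregate Response under Complementarities}

Suppose that links are strategic complements, and fix one of the extremal processes. Let $\deg_v$ be the degree of $v$ in its limit on $T$. Let $\deg_v^{-e}$ be the same quantity when the link $e$ is deleted from $T$, or equivalently made never acceptable. Define
\[\mu(\beta):=\E\deg_o,\qquad\chi_v:=\sum_{e\in T}(\deg_v-\deg_v^{-e}),\qquad\chi(\beta):=\E\chi_o.\]
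All terms in $\chi_v$ are nonnegative. We interpret $\chi$ as a social multiplier.

\begin{lem}\label{lem:russo}
The function $\mu$ is finite and nondecreasing, and its lower left derivative at $\beta$ is at least $2\chi(\beta)$. In particular, $\chi(\beta)<\infty$ for Lebesgue-almost every $\beta$.
\end{lem}

The multiplier concerns the deletion of one link in equilibrium. The index $\rho$ concerns arbitrary interventions, varying over time, at both ends of a path. The next result connects the two. It is in the spirit of the principle that finite susceptibility implies exponential decay (Hammersley, 1957; Simon, 1980).

\begin{prp}\label{prp:chi}\textbf{(Finite Multiplier)}
If $\chi(\beta)<\infty$, then $\rho<1$.
\end{prp}

Both statements are proved in Appendix B.

\section{Asymptotic Results}

For a date $t\in\{0,1,\dots,\infty\}$, write $\hat m_n:=\hat m_n(\bL^t)$ and $V_n:=n\var(\hat m_n)$. Let $\Phi$ be the standard normal c.d.f. The two theorems below are proved in Appendix C.

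\begin{thm}\label{thm:be}\textbf{(Berry--Esseen Bound)}
Suppose Assumptions \ref{ass:u} and \ref{ass:eps} hold, and consider a local adjustment process with $\rho<1$. There is a constant $C$, independent of $n$, $t$ and $h$, such that $V_n\leq C$ and, whenever $V_n>0$,
\begin{equation}\label{eq:be}
\sup_{z\in\mathbb{R}}\left|\P\left(\frac{\sqrt n(\hat m_n-\E\hat m_n)}{\sqrt{V_n}}\leq z\right)-\Phi(z)\right|\leq\frac{C}{V_n\sqrt n}.
\end{equation}
If $\kappa=1$, then $\E\hat m_n$ converges to the expectation on $T$ of $\sum_{\bi:\,i_1=o}\one\{\bL^t_{|\bi}\in\mathcal{A}\}h(x_{i_1},\dots,x_{i_D})$.
\end{thm}

A positive lower bound on $V_n$ plays the role of a nonsingular asymptotic variance. It is automatic in the following leading case: $\kappa=1$, $\mathcal{A}$ contains a tree, $\inf h>0$, and $\bL^t$ contains every always acceptable link and no never acceptable one. The last requirement holds for any pairwise stable network. To see the bound, condition on $\bN$ and the marginal costs. The components of $\bN$ then contribute independently to $n\hat m_n$. By Lemma \ref{lem:local} and its proof, an expected number of order $n$ of them are copies of that tree whose probabilities of being fully present and of being empty are bounded below. Hence $\liminf V_n>0$.

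The rate cannot be improved. The number of links is an integer with variance $O(n)$, so its distribution has an atom of size at least a multiple of $n^{-1/2}$.

Joint normality of several moments follows from the Cram\'er--Wold device, since the proof applies to linear combinations. If a public signal independent of $Y$ chooses among processes with $\rho<1$, the theorem applies given the signal, which yields convergence that is mixing in the sense used by Menzel (2021). For a hypothesized model, $\E\hat m_n$ and $V_n$ can be computed by simulating the process, so no bias correction is needed.

\begin{thm}\label{thm:comp}\textbf{(Complementarities of Any Strength)}
Suppose Assumptions \ref{ass:u} and \ref{ass:eps} hold and links are strategic complements. For either extremal process, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho<1$;
\item[(ii)] $\chi(\beta)<\infty$;
\item[(iii)] the number $F_n$ of links in $\bL^\infty$ satisfies $2\E F_n/n\to\mu(\beta)$ and $\var(F_n)=O(n)$.
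\end{enumerate}
They hold wherever $\mu$ has a finite left derivative. In particular, for Lebesgue-almost every $\beta$, the bound \eqref{eq:be} holds for all moments of both the least and the greatest pairwise stable network.
\end{thm}

A finite derivative of $\mu$ is a scalar counterpart to regularity of the fixed point in Menzel (2021), since both say that the aggregate outcome responds at a finite rate to payoffs. Here it is obtained from monotonicity.

\begin{cor}\label{cor:any}\textbf{(Arbitrary Selection)}
In the setting of Theorem \ref{thm:comp}, let $\mathcal{A}$ consist of the graphs containing a given spanning tree, and let $\inf h>0$. Let $\hat m_n^+$ and $V_n^+$ refer to the greatest pairwise stable network. For almost every $\beta$ there is $C$ such that, for all $z$ and every pairwise stable $\bL^*$, however selected,
\[\P\left(\hat m_n(\bL^*)\leq\E\hat m_n^++z\sqrt{V_n^+/n}\right)\geq\Phi(z)-Cn^{-1/2}.\]
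For the greatest network this probability is $\Phi(z)+O(n^{-1/2})$. The least network gives the symmetric lower bound.
\end{cor}

Indeed, this moment is nondecreasing in the network, so its value at $\bL^*$ lies between its values at the two extremal networks.

\section{Conclusion}

In this model, normal approximation does not require that few links be able to respond to others. It suffices that disturbances die out along the adjustment path actually taken. Under complementarities this holds at almost every intercept, however strong the interactions. Three questions remain open here: the limit laws at exceptional intercepts, interactions of mixed sign with $\rho\geq1$, and preferences for transitivity that grow with the network.

\appendix

\section{Proofs for Section 3}

We use two standard facts about $T$. First, size-biasing $\mathcal{P}_k$ and subtracting one gives $\mathcal{P}_{k+1}$. Hence the expected sum, over the nodes at depth $s$ of a random branch, of a function of the spine formed by their $s$ ancestors is $\lambda^s$ times its expectation on $T_s$. We call this the \emph{path formula}. Second, $T$ is a unimodular Galton--Watson tree, so it satisfies the \emph{mass transport principle} (Aldous and Lyons, 2007): $\E\sum_vf(o,v)=\E\sum_vf(v,o)$ for every nonnegative isomorphism-invariant function $f$ of the marked tree and two nodes.

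\subsection{Proof of Lemma \ref{lem:local}}

Let $s=MC_i/\sigma$ and $c=\max(\beta+\bar U,0)$, so that $q_i\leq1-G(s-ca(b_n))$. The variable $\xi:=\sqrt n(1-G(s))$ satisfies $\P(\xi>y)\leq e^{-y/2}$. There are three cases.
\begin{itemize}
\item If $s\geq b_n$, then $\sqrt nq_i\leq\sqrt n(1-G(b_n-ca(b_n)))\leq C$.
\item If $s_0+ca(b_n)\leq s<b_n$, then $\sqrt nq_i\leq\xi\exp\int_{s-ca(b_n)}^sdy/a(y)\leq C\xi$.
\item Otherwise $s$ is bounded above by a constant, so $\sqrt nq_i\leq\sqrt n\leq C\xi$.
\end{itemize}
Thus $\sqrt nq_i\leq C(1+\xi)$, which gives the first claim.

The moments of $\sum_{i\in B(1,R)}(1+\sqrt nq_i)$ are bounded by weighted counts of trees of bounded size that contain node $1$. A tree with $k$ links can be placed in at most $n^k$ ways, and each placement has expected weight $O(n^{-k})$. This gives the last claim.

By Assumption \ref{ass:eps}, both the density and the upper tail of $\sigma(\varepsilon_{ij}-b_n)$ at $v$ are $n^{-1/2}(e^{-v}+o(1))$. Write $v_i=MC_i-\sigma b_n$. The density of $v_i$ converges to the Gumbel density. For fixed $v_i$, we have $\sqrt nq_i\to e^{\beta+\bar U-v_i}$, and the density of $w_{ij}$ given $w_{ij}\geq0$ converges to the standard exponential density. By the moment bound, $(\sqrt n\E q_i)^2\to\lambda/2$ and
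\[\lambda_n:=n\E q_i^2\to\lambda.\]
By Scheff\'e's lemma, the law of $v_i$ reweighted by $q_i^k$ converges in total variation to that of $-\log\Gamma_{k+1}$.

We now describe a search of $\bN$, in a form that will be used again. The event $\max_i\sqrt nq_i\leq\log^2n$ fails with probability smaller than any power of $1/n$. We condition on it, which preserves independence across agents and the limits above. To \emph{expand} a node $i$, reveal $MC_i$ and test, one at a time, the pairs $ij$ whose status is unknown.

Suppose that at most $n^{1/3}$ nodes have been seen. An expansion finds a new link to a seen node with probability at most $n^{-2/3}\log^4n$. Earlier negative tests multiply the density of each unrevealed $MC_j$ by a factor $\prod_i(1-q_iq_j)=1-o(1)$, and they preserve independence. So the number of new neighbors of $i$ is, up to $o(1)$ in total variation, Poisson with mean $nq_i\E q_1$, and their costs have laws reweighted by $q_j$. Consequently:
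\begin{quote}
($*$) Uniformly in the earlier tests, a node so far known to have $k\leq2$ links has asymptotically $\mathcal{P}_{k+1}$ new neighbors, and all marks are asymptotically distributed as in $T$. A breadth-first search of fixed depth from a fixed number of such nodes converges in total variation to the corresponding forest.
\end{quote}
The second sentence follows from the first because the limiting forest is finite almost surely. Searching from node $1$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:sub}}

(a) Let $Z$ consist of the links at the new root and the balls of radius $r$ in the input branches. Compare two gluings with equivalent inputs, under a common prescription if there is a stem. Suppose their histories on $Z$ correspond before date $t$. By equivalence, so do their histories on the balls of radius $2r$ in the inputs. Together with the links at the root, these balls contain the neighborhood of every unprescribed link of $Z$. So the states on $Z$ correspond at date $t$. Induction proves the claim, since the same set of links contains the ball of radius $2r$ around the new root.

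(b) Whatever is attached affects the rest of the spine only through the history it induces on the left collar.

(c) Condition on the first $s$ generations and replace the subtrees one at a time. Before each replacement, the tree has the same conditional law. By (b), a replacement can change the potential value only if the spine of ancestors transmits. Now use the path formula. (Part (c) is a quantitative form of the bivariate uniqueness of Aldous and Bandyopadhyay, 2005.)\qed

\subsection{Construction of the Clusters}\label{sec:clusters}

We first arrange for the process to be computable on trees of non-backtracking walks. The variables $\omega_i$ are almost surely distinct and serve as labels. On a tree with repeated labels, apply the adjustment rule after identifying the nodes of a neighborhood that share a label. If this gives inconsistent marks or histories, let the rule return ``absent.'' This convention changes nothing on $T$ or $T_\ell$, and Lemma \ref{lem:sub} remains valid. By induction on $t$, the process on the universal cover of a pre-network is the lift of the process on that pre-network.

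An \emph{arc} $i\to j$ is a link with a direction. Its \emph{inputs} are the arcs $k\to i$ with $k\neq j$. Give each arc of $\bN$ an auxiliary independent random branch $\tau^0_{i\to j}$. Define $\tau^{s+1}_{i\to j}$ by gluing the branches $\tau^s$ of its inputs at $i$, with the marks at $i$. We call $s$ the \emph{step}, to distinguish it from the date $t$. Fix a large integer $d$, to be chosen below.

Let $\bN_A$ be the union of the pre-networks of all $A$-hybrids. For a hybrid $\eta$, put $\tau^{\eta,s}=\tau^s$ on arcs of $\bN$ for $s\leq d$, and let $\tau^{\eta,d}$ be one fixed branch on all other arcs. After step $d$, continue the gluing with the pre-network and marks of $\eta$. Then $\tau^{\eta,s}$ agrees with the universal cover of that pre-network in its first $s-d$ generations. For any date $t$ and all large $s$, gluing all the branches $\tau^{\eta,s}_{k\to i}$ at $i$ therefore reproduces the true histories under $\eta$, up to date $t$, of the links at $i$.

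An arc $i\to j$ of $\bN_A$ with $i\in A$ is \emph{disturbed at step $d$}. An arc with $i,j\notin A$ is disturbed at the first step $s>d$, if any, at which $\tau^{\eta,s}_{i\to j}\not\approx\tau^d_{i\to j}$ for some $\eta$. No other arcs are disturbed. The \emph{clusters} are the components of the graph on all $n$ nodes whose links are those carrying a disturbed arc.

Proposition \ref{prp:loc}(b) is immediate. For (a), take two hybrids that agree on a cluster. A link of $\bN_A$ leaving the cluster has both endpoints outside $A$ and carries no disturbed arc. So the nodes of the cluster have the same marks and neighbors under both hybrids, and every arc entering the cluster keeps the potential value of $\tau^d$. By Lemma \ref{lem:sub}(a) and induction on $s$, the two hybrids give the same potential values to all arcs starting in the cluster. They therefore give the same histories to the links at its nodes.

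\subsection{Witnesses}

Since $\rho<1$, we can choose $b>4r$ and then $Q\geq2$ such that
\begin{equation}\label{eq:bQ}
2\lambda^b\pi_b\leq\tfrac12,\qquad Q\lambda^b2^{1-Q}\leq\tfrac18.
\end{equation}
Put $W=Qb$, and let $d>W$.

Consider a subgraph $H\subset\bN_A$ containing the nodes of $A$. A \emph{side input} of a node $i$ of $H$ is an arc $k\to i$ of $\bN$ whose link is not in $H$. The node is \emph{unsettled} if, for some side input, the branches $\tau^{d-W},\dots,\tau^d$ do not all have the same potential value.

A \emph{window} is a path of $W$ nodes outside $A$, each of degree two in $H$. It splits into $Q$ blocks of $b$ nodes. We regard each block as a spine whose side branches are the $\tau^d$ of its side inputs. A window is \emph{active} if it contains an unsettled node, or if at least $Q-1$ of its blocks transmit in at least one direction.

We call $H$ an \emph{$A$-witness} if every component of $H$ meets $A$, every leaf outside $A$ is unsettled, and every window is active.

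\begin{lem}\label{lem:wit}
Order the disturbed arcs for $A$ by their steps, breaking ties arbitrarily, and let $K$ be an initial segment. For any $A'\supset A$, the components of the graph of $K$ that meet $A'$ contain an $A'$-witness with the same number of components.
\end{lem}

\textsc{Proof:} Start from those components, including isolated nodes of $A'$. Repeatedly delete any leaf outside $A'$ whose outgoing arc along its remaining link is not in $K$. Call the result $H$. The deletions preserve the number of components. They also preserve the property that an arc of $K$ ending at a remaining node lies on a remaining link.

Suppose $K$ contains an arc disturbed at step $s>d$. Then $K$ contains all arcs disturbed earlier. So an arc of $\bN_A$ that enters a node of $H\setminus A$ along a link outside $H$ starts outside $A$, and it keeps the potential value of $\tau^d$ at steps $d,\dots,s-1$ under every hybrid.

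Let $i\notin A'$ be a leaf of $H$. Its outgoing arc $i\to j$ is in $K$, with some step $s>d$. By the preceding paragraph, $\tau^{\eta,s}_{i\to j}\approx\tau^{d+1}_{i\to j}$ for all $\eta$. Thus $\tau^{d+1}_{i\to j}\not\approx\tau^d_{i\to j}$. Some side input must then have $\tau^d\not\approx\tau^{d-1}$, so $i$ is unsettled.

Let $v_1,\dots,v_W$ be a window with no unsettled node. Suppose that $v_l\to v_{l+1}$ is in $K$, disturbed at step $s$ by the hybrid $\eta$. Compare the sequences
\[\big(\tau^{\eta,\,s-l+k}_{v_k\to v_{k+1}}\big)_{k=1}^l\qquad\text{and}\qquad\big(\tau^{d-l+k}_{v_k\to v_{k+1}}\big)_{k=1}^l.\]
Both arise by gluing successively at $v_1,\dots,v_l$. All side branches used have steps between $d-W$ and $s-1$, so they have the potential values of the corresponding $\tau^d$. The last terms of the sequences are not equivalent. By Lemma \ref{lem:sub}(a) and (b), every block within $v_1,\dots,v_l$ transmits forward. Symmetrically, if $v_{l+1}\to v_l$ is in $K$, every block within $v_{l+1},\dots,v_W$ transmits backward.

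A link between two blocks carries an arc of $K$ in some direction. So there cannot be two blocks that transmit in neither direction, and the window is active.\qed

\subsection{Counting Witnesses}

Call a witness \emph{small} if it has at most $n^{1/8}$ nodes.

\begin{lem}\label{lem:count}
For all sufficiently small $\delta>0$ and all $d\geq d(\delta)$, the following hold. For every $p$ and every $A$ with $|A|=p$, the probability that a small $A$-witness with at most $k$ components exists is at most $C_pn^{k-p}$. The probability that a small $\{1\}$-witness with at least one link exists is at most $C\delta+o(1)$, where $C$ does not depend on $\delta$ or $d$.
\end{lem}

\textsc{Proof:} As before, we may condition on $\sqrt nq_i\leq\log^2n$ for all nodes in all three copies of $Y$.

Fix a graph $H$ with at most $n^{1/8}$ nodes that contains $A$ and whose components all meet $A$. Call a node \emph{special} if it is in $A$ or has degree other than two. Then $H$ is a union of \emph{chains}, which are paths or cycles that begin and end at special nodes and have no special node inside. In a chain with $s$ interior nodes, choose $\lfloor s/W\rfloor$ disjoint windows. These windows and the leaves outside $A$ are the \emph{pieces}. Call a leaf active if it is unsettled. Give a piece $P$ the weight $\gamma_P=\lambda^{-W}/4$ if it is a window, and $\gamma_P=\delta$ if it is a leaf.

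\emph{Step 1. For large $n$, uniformly in $H$,}
\begin{equation}\label{eq:prod}
\P(\text{all pieces are active}\mid H\subset\bN_A)\leq\prod_P\gamma_P.
\end{equation}
The conditioning keeps costs independent across nodes. For $i\notin A$ it reweights the law of $MC_i$ by $q_i^{\deg_H(i)}$. Given costs, it does not affect pairs that are not links of $H$.

Declare all nodes of $H$ seen, and examine the pieces in turn. From the nodes of a piece, search to depth $d+1$ along links of $\bN$ outside $H$. \emph{Abort} as soon as a new link to a seen node is found, or more than $n^{1/8}$ new nodes are found. \emph{Skip} a piece if an earlier search found a link to one of its nodes. Each abort causes at most one skip, and fewer than $n^{1/3}$ nodes are ever seen.

A completed search, together with the auxiliary branches on its arcs, determines whether the piece is active. By ($*$), given the past, the probability of an abort is $o(1)$. Also, the probability of being completed and active is within $o(1)$ of the probability of activity in a limit object. That object is $T_W$ for a window, and a node with $\mathcal{P}_2$ random branches for a leaf.

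In the limit object, the $\tau^d$ of the side inputs are independent random branches. By Lemma \ref{lem:sub}(c), a given node is unsettled with probability at most $\frac32\lambda\sum_{s\geq d-W}\lambda^s\pi_s$, which tends to zero as $d\to\infty$. By \eqref{eq:bQ}, the probability that at least $Q-1$ blocks transmit in some direction is at most $Q(2\pi_b)^{Q-1}\leq\lambda^{-W}/8$. For $d\geq d(\delta)$, the limiting probability of activity is therefore strictly below $\gamma_P$.

Let $\gamma=\min(1,\delta,\lambda^{-W}/4)$ and
\[Z_P:=\gamma_P^{-1}\one\{\text{completed and active}\}+\gamma^{-2}\one\{\text{aborted}\}+\one\{\text{skipped}\}.\]
For large $n$, each $Z_P$ has conditional mean at most one given the past, so $\E\prod_PZ_P\leq1$. If all pieces are active, then $\prod_PZ_P\geq\prod_P\gamma_P^{-1}$, because there are no more skips than aborts. This proves \eqref{eq:prod}.

\emph{Step 2. Summing over $H$.} Suppose $H$ has $k$ components, $z$ leaves outside $A$, and $y$ chains with $s_1,\dots,s_y$ interior nodes. Let $N$ be its number of nodes and $N-k+c$ its number of links, so that $c$ is its cycle rank. Given costs, the probability of $H\subset\bN_A$ factorizes over nodes. For $i\in A$, the role of $q_i$ is played by a number no larger than the sum of its three copies. By Lemma \ref{lem:local} and \eqref{eq:prod},
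\begin{equation}\label{eq:H}
\P(H\text{ is an }A\text{-witness})\leq n^{-(N-k+c)}C^{y}\delta^z\prod_{i\text{ special}}\deg_H(i)!\;\prod_{l=1}^y\lambda_n^{s_l}\Big(\frac{\lambda^{-W}}4\Big)^{\lfloor s_l/W\rfloor}.
\end{equation}
Since $\lambda_n\to\lambda$, each factor in the last product has a bounded sum over $s_l\geq0$.

The product of factorials counts the ways to order the link ends at every special node. We may thus drop it and count graphs equipped with such orders. Explore such a graph from the nodes of $A$, following the orders. It can be recovered from these data:
\begin{itemize}
\item the degrees of the special nodes in order of discovery, and the places of the nodes of $A$ in that order, with at most $2^{3y+p}(y+p)^p$ choices;
\item which chains lead to a new special node, and the link end by which each enters it, with at most $2^{3y}$ choices;
\item the link end at which each of the other $c$ chains terminates, with at most $(2y)^c$ choices;
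\item the lengths $s_l$, and the names of the nodes outside $A$, the latter with at most $n^{N-p}$ choices.
\end{itemize}
Let $z'$ be the number of special nodes outside $A$ of degree at least three. Then $y=p+z+z'-k+c$ and $2y\geq z+3z'$. Hence $y\leq3p+2z+3c$. Also $2y/n\leq n^{-1/2}$ for large $n$. The sum of \eqref{eq:H} over all small $H$ with $k$ components is therefore at most
\[C_p\,n^{k-p}\sum_{z,c\geq0}(C_*\delta)^z(C_*n^{-1/2})^c,\]
where $C_*$ does not depend on $p$, $\delta$ or $d$. Take $\delta\leq1/(2C_*)$ and sum over the number of components to obtain the first claim. A $\{1\}$-witness with a link has $z+c\geq1$, which gives the second.\qed

\subsection{Proof of Proposition \ref{prp:loc}}

Only (c) remains. We first exclude large clusters by passing to an intermediate scale, an idea of Aizenman and Lebowitz (1988).

Suppose some cluster has more than $n^{1/10}$ nodes. Take the shortest initial segment $K$ whose graph has a component of that size. Adding an arc merges at most two components, so all components of $K$ have at most $2n^{1/10}$ nodes. Fix $j$. By Lemma \ref{lem:wit}, adding any $j$ further nodes of the large component to $A$ gives a set $A'$ that has a small witness with at most $p+1$ components. There are at least a constant times $n^{j/10}$ such sets.

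By Lemma \ref{lem:count}, the expected number of sets $A'\supset A$ of size $p+j$ with such a witness is at most $n^jC_{p+j}n^{1-j}$. By Markov's inequality, a large cluster exists with probability $O(n^{1-j/10})$, for every $j$.

If no cluster is large and $A$ meets at most $k$ clusters, then Lemma \ref{lem:wit} gives a small $A$-witness with at most $k$ components. Lemma \ref{lem:count} completes the proof.\qed

\medskip
The same construction identifies the limit. Call a node $i$ \emph{accurate} if gluing all the $\tau^d_{k\to i}$ at $i$ reproduces the true histories of its links at all dates.

\begin{lem}\label{lem:acc}
If $\rho<1$, then $\lim_{d\to\infty}\limsup_n\P(\text{node }1\text{ is not accurate})=0$. With the same construction on $T$, the probability that $o$ is not accurate tends to zero as $d\to\infty$.
\end{lem}

\textsc{Proof:} Take $A=\emptyset$. If node $1$ is not accurate, some arc $k\to1$ is disturbed. Its link survives the deletions in Lemma \ref{lem:wit} with $A'=\{1\}$. Unless some cluster is large, there is thus a small $\{1\}$-witness with a link. Apply Lemma \ref{lem:count} and let $\delta\to0$. On $T$, use Lemma \ref{lem:sub}(a) and (c).\qed

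\section{Proofs for Section 4}

\subsection{Proof of Lemma \ref{lem:russo}}

The intercept enters the limiting model only through $\lambda$. For $\bar\beta>\beta$, the tree at $\beta$ is the root component of the tree at $\bar\beta$ when each link is retained independently with probability $\alpha=e^{2(\beta-\bar\beta)}$. The degree $\deg_o$ is nondecreasing in the set of retained links and is bounded by the degree of $o$ in the tree. So $\mu$ is finite and nondecreasing.

Lowering the retention probability only on $B(o,R)$ reduces $\E\deg_o$ by no more than lowering it everywhere. Given the larger tree, the first change involves finitely many independent links. Its derivative is $\alpha^{-1}$ times the expected sum of $\deg_o-\deg_o^{-e}$ over retained $e\in B(o,R)$ (Russo's formula). Apply Fatou's lemma and let $R\to\infty$. The lower left derivative of $\mu$ in $\alpha$ is then at least $\chi/\alpha$, and $d\alpha/d\beta=2\alpha$. A monotone function has a finite derivative almost everywhere, which gives the last claim.\qed

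\subsection{Proof of Proposition \ref{prp:chi}}

Call a link \emph{switched} if it is present, for the upward process, or absent, for the downward process. In both cases the switched set starts empty. A link $e$ joins it permanently once $\phi_e(S)=1$, where $S$ is the current switched set. The function $\phi_e$ is nondecreasing and depends only on the neighborhood of $e$. Among the variables $w$, it involves only those of $e$.

On a spine, let $S(\alpha,\zeta)$ be the final switched set when the switched links of the left and right collars are held at $\alpha$ and $\zeta$. Call a set $S$ \emph{closed} if it contains every non-collar link $e$ with $\phi_e(S)=1$. Then $S(\alpha,\zeta)$ is the least closed set with those collar values.

The spine is \emph{live} if, for some $\zeta$, the sets $S(\emptyset,\zeta)$ and $S(\mathrm{all},\zeta)$ differ on $B(\ell,2r)$. An interval $[i,j]$ of path nodes, with its side branches, is itself a spine. Give \emph{position} $i+\frac12$ to the path link from $i$ to $i+1$, and position $i$ to the links in or leading to side branches at $i$. Positions in the neighborhood of a link differ from its own by at most $r$. Put $R=2r+1$ and $c=2R+1$.

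\emph{Step 1. Let $\alpha\subset\alpha'$, $S=S(\alpha,\zeta)$ and $S'=S(\alpha',\zeta)$. If $S'\setminus S$ contains a link with position greater than $j$, then every interval $I=[i,j]$ with at least $c$ nodes is live.}

Let $S_I$ be the final set on $I$ when its left collar is held as in $S'$ and its right collar as in $S$. Then $S_I\subset S'$. Holding both collars as in $S$ would give a subset of $S$. So if $I$ is not live, $S_I\subset S$ on $B(j,2r)$.

In that case, let $S''$ equal $S'$ to the left of $I$, $S_I$ on $I$, and $S$ to the right of $I$. We check that $S''$ is closed. For links to the left of $I$ or in its left collar, this follows from $S''\subset S'$. For non-collar links of $I$, it holds by construction. For the remaining links, it holds because $S''\subset S$ on their neighborhoods. Since $S''$ has collar values $\alpha'$ and $\zeta$, we get $S'\subset S''$, a contradiction.

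\emph{Step 2. The sequence $g_k:=\lambda^{kc}\P(T_{kc}\text{ is live})$ is summable.}

Divide the path into \emph{cells} of $c$ nodes. A cell is \emph{thin} if it has at most $K$ nodes when the first $2R$ generations of its side branches are included. Choose $K$ so that $\lambda^c\P(\text{a cell is not thin})\leq\frac12$. Let $f_k$ be $\lambda^{kc}$ times the probability that $T_{kc}$ is live and its first and last cells are thin.

On that event, changing the left collar one link at a time gives $\alpha$, $\zeta$ and a left collar link $e$ such that $S(\alpha,\zeta)$ and $S(\alpha\cup\{e\},\zeta)$ differ on $B(kc,2r)$. The event and these choices do not involve the variables $w$ of the collar links, and there are at most $2K$ such links. With conditional probability bounded below, $e$ is always acceptable and every other collar link is always or never acceptable, as required to produce $\alpha$ and $\zeta$. Deleting $e$ then changes the extremal network on $B(kc,2r)$, whatever is attached to the ends of the spine.

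Let $Z$ count the nodes $v$ of $T$ with the following properties: $|B(o,2R)|$ and $|B(v,2R)|$ are at most $K+2$, and deleting some link of $B(v,R)$ changes the extremal network on $B(o,R)$. Count only the cases where $o$ and $v$ are leaves joined by a spine as above. The path formula gives $\sum_kf_k\leq C\,\E Z$.

A given link lies in $B(v,R)$ for at most $K+2$ of the nodes counted by $Z$. A change on $B(o,R)$ lowers the degree of some node of that ball. By mass transport,
\begin{align*}
\E Z&\leq(K+2)\,\E\Big[\one\{|B(o,2R)|\leq K+2\}\sum_{v\in B(o,R)}\chi_v\Big]\\
&=(K+2)\,\E\Big[\chi_o\sum_{v\in B(o,R)}\one\{|B(v,2R)|\leq K+2\}\Big]\leq(K+2)^2\chi.
\end{align*}
So $(f_k)$ is summable.

If $T_{(k+1)c}$ is live, Step 1 shows that every interval of consecutive cells among the first $k$ is live. Decompose according to the first and last thin cell among them. By independence,
\[g_{k+1}\leq\lambda^c\Big(2^{-k}+\sum_{i,j\geq0,\ i+j<k}2^{-i-j}f_{k-i-j}\Big),\]
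which is summable. Set $g_0=1$.

\emph{Step 3. Barriers.} On $T_{kc}$, let $S^-=S(\emptyset,\emptyset)$ and $S^+=S(\mathrm{all},\mathrm{all})$. A \emph{barrier} is a path node $i$ such that $S^-$ and $S^+$ agree on $B(i,r)$. We claim that
\begin{equation}\label{eq:bar}
\lambda^{kc}\,\P(T_{kc}\text{ has no barrier})\to0.
\end{equation}

Let $y$ be the largest position in $S(\mathrm{all},\emptyset)\setminus S^-$, and $y'$ the smallest position in $S(\emptyset,\mathrm{all})\setminus S^-$. If $y'-y>2r+2$, no neighborhood meets both differences. Then $S(\mathrm{all},\emptyset)\cup S(\emptyset,\mathrm{all})$ is closed, so it equals $S^+$. Any integer strictly between $y+r$ and $y'-r$ is then a barrier.

If there is no barrier, we thus have $y'\leq y+2r+2$. Let cell $j$ contain $\lfloor y\rfloor$. By Step 1 and its mirror image, the first $j-1$ cells form a live spine, and the last $(k-j-1)^+$ cells form a spine that is live in the reverse direction. An empty range imposes no condition. These events are independent. So the left side of \eqref{eq:bar} is at most $C\sum_{j=1}^kg_{j-1}g_{(k-j-1)^+}$, which tends to zero by Step 2.

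\emph{Step 4. Prescriptions that vary over time.} Call a barrier $i$ a \emph{$t$-barrier} if the process with both collars held unswitched has reached $S^-$ on $B(i,r)$ by date $t$. Every barrier is a $t$-barrier for large $t$. By \eqref{eq:bar}, we can fix $k$ and $t$ such that the probability $\pi_*$ that $T_{kc}$ has no $t$-barrier satisfies $\lambda^{kc}\pi_*<1$.

In a long spine $T_\ell$, place $\ell/(kc)-O(1)$ disjoint intervals of $kc$ nodes strictly between positions $(t+2)r+1$ and $\ell-2r$. Suppose one of them has a $t$-barrier $i$. Compare two runs whose prescriptions agree on the right collar of $T_\ell$.

Differences travel at most $r$ positions per date, so the runs agree on $B(i,r)$ up to date $t$. On the interval, each run contains the process with unswitched collars and is contained in $S^+$, by monotonicity. So from date $t$ on, both runs equal $S^-$ on $B(i,r)$. They thus agree on $B(i,r)$ at all dates, and hence everywhere to the right of $i$. The spine does not transmit.

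The intervals are independent, so $\pi_\ell\leq\pi_*^{\ell/(kc)-O(1)}$. This gives $\rho^{kc}\leq\lambda^{kc}\pi_*<1$.\qed

\section{Proofs for Section 5}

\subsection{A Normal Approximation Bound}

The next lemma is a convenient form of known second-order bounds. The interpolation is due to Chatterjee (2008). Its use for the Kolmogorov distance is due to Lachi\`eze-Rey and Peccati (2017), and the treatment of the remainder to Shao and Zhang (2025).

Let $F=F(Y)$ be bounded, and let superscripts indicate replaced coordinates. For $j\neq k$, let $M_{jk}$ be the maximum of $|F(Y)-F(Y^j)-F(Y^k)+F(Y^{jk})|$ over the choice of $Y'$ or $Y''$ at each of $j$ and $k$. Let $M_{jj}$ be twice the corresponding maximum of $|F(Y)-F(Y^j)|$. With $\bM=(M_{jk})$ and $\iota$ the vector of ones, put $\Theta:=\E[\iota'\bM^4\iota]$.

\begin{lem}\label{lem:stein}
We have $\var(F)\leq\sqrt{n\Theta}$. The Kolmogorov distance between the standardized $F$ and $N(0,1)$ is at most $8\sqrt\Theta/\var(F)$.
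\end{lem}

\textsc{Proof:} The Efron--Stein inequality gives $\var(F)\leq\sum_j\E M_{jj}^2\leq\sqrt{n\Theta}$. For the second claim, let $F$ have mean zero and variance one, and take replacements from $Y'$.

Draw $s$ uniformly on $[0,1]$, and let $S$ contain each index independently with probability $s$. Put $\Delta_j=F(Y)-F(Y^j)$ and $B_j=F(Y^{S\setminus\{j\}})-F(Y^{S\cup\{j\}})$. For bounded $\psi$, integrating the derivative of $\E[\psi(Y)F(Y^S)\mid s]$ gives $\cov(\psi,F)=\sum_j\E[\psi(Y)B_j]$. Exchanging $Y_j$ and $Y_j'$ reverses the signs of $B_j$ and $\Delta_j$. Hence
\begin{equation}\label{eq:cov}
\cov(\psi,F)=\tfrac12\sum_j\E[(\psi(Y)-\psi(Y^j))B_j].
\end{equation}
Let $X_1=\sum_j\Delta_jB_j$ and $X_2=\sum_j\Delta_j|B_j|$. Then $\E X_1=2$ and $\E[X_2\mid S]=0$.

Let $f$ be the bounded solution of $f'(x)-xf(x)=\one\{x\leq z\}-\Phi(z)$. It satisfies $|f'|\leq1$, and $xf(x)$ is nondecreasing and bounded by one in absolute value (Chen, Goldstein and Shao, 2011, Lemma 2.3). So $f'=f_1-f_2$ with $f_1,f_2$ nondecreasing and $|f_l|\leq1$. By \eqref{eq:cov},
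\[\P(F\leq z)-\Phi(z)=\E\big[f'(F)(1-\tfrac12X_1)\big]+\tfrac12\sum_j\E\Big[B_j\int_{-\Delta_j}^0\big(f'(F)-f'(F+x)\big)dx\Big].\]
By monotonicity and the same exchange, the second term is at most, in absolute value,
\[\sum_{l=1,2}\tfrac12\sum_j\E\big[|B_j|\Delta_j\big(f_l(F)-f_l(F-\Delta_j)\big)\big]=\sum_{l=1,2}\E[f_l(F)X_2]\leq2\E|X_2|.\]
Since $S$ is independent of $F$, the first term is at most $\frac12\E|X_1-\E[X_1\mid S]|$ in absolute value. It therefore suffices to show that $\var(X_l\mid S)\leq9\Theta$.

Fix $S$. Let $\tilde\bM$ be the matrix $\bM$ computed after exchanging $Y_j$ and $Y_j'$ for $j\in S$. It has the same law as $\bM$. Replacing $Y_k$ or $Y_k'$ by $Y_k''$ changes $\Delta_j$ by at most $M_{jk}$, and $B_j$ by at most $\tilde M_{jk}$. It thus changes $X_l$ by at most
\[\sum_jM_{jk}\tilde M_{jj}+\sum_j\tilde M_{jk}M_{jj}+\sum_jM_{jk}\tilde M_{jk}.\]
Put $v=\bM^2\iota$ and $\tilde v=\tilde\bM^2\iota$, so that $\sum_jM_{jk}^2\leq v_k$. By Cauchy--Schwarz,
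\[\sum_k\Big(\sum_jM_{jk}\tilde M_{jj}\Big)^2\leq\sum_jv_j\tilde M_{jj}^2\leq v'\tilde v,\qquad\sum_k\Big(\sum_jM_{jk}\tilde M_{jk}\Big)^2\leq v'\tilde v.\]
The middle term is symmetric to the first. The Efron--Stein inequality now gives $\var(X_l\mid S)\leq9\E[v'\tilde v]\leq9\E[v'v]=9\Theta$.\qed

\subsection{Proof of Theorem \ref{thm:be}}

Apply Lemma \ref{lem:stein} to $F=n\hat m_n$, whose variance is $nV_n$. Both $V_n\leq C$ and \eqref{eq:be} follow once we show that $\Theta\leq Cn$.

Let $E(j,k,\bi)$ be the event that, for some choice of replacements, the summand of \eqref{eq:moment} indexed by $\bi$ has a nonzero second difference at $j,k$. For $j=k$, use the first difference. Then $M_{jk}\leq4n^{1-\kappa}\sum_\bi\one_{E(j,k,\bi)}$, so
\[\Theta\leq Cn^{4-4\kappa}\sum_{j_0,\dots,j_4}\ \sum_{\bi^1,\dots,\bi^4}\P\Big(\bigcap_{l=1}^4E(j_{l-1},j_l,\bi^l)\Big).\]

Fix a term, let $A$ be the set of all nodes that occur in it, and take the clusters for $A$. On $E(j_{l-1},j_l,\bi^l)$, some hybrid induces a graph of $\mathcal{A}$ on $\bi^l$. By Proposition \ref{prp:loc}(b), $\bi^l$ meets at most $\kappa$ clusters. By (a), these include the clusters of $j_{l-1}$ and $j_l$, since otherwise the difference would vanish. Consecutive tuples thus share a cluster, and $A$ meets at most $4\kappa-3$ clusters.

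There are $O(n^p)$ terms with $|A|=p$, and $p\leq4D+5$. By (c),
\[\Theta\leq Cn^{4-4\kappa}\sum_{p\leq4D+5}n^p\,n^{4\kappa-3-p}\leq Cn.\]
Neither the clusters nor the constants depend on $t$ or $h$. For a linear combination of moments, the same count applies with a separate value of $\kappa$ for each tuple.

Now let $\kappa=1$. By symmetry, $\E\hat m_n$ is the expected sum over tuples with $i_1=1$. This sum is at most $|B(1,D)|^D$ in absolute value, so it is uniformly integrable. If all nodes of $B(1,D)$ are accurate, it equals a fixed function of the marked ball $B(1,D+d+1)$ and the auxiliary branches on its arcs. The same holds on $T$, with the same function.

By exchangeability, the probability that $B(1,D)$ contains a node that is not accurate is at most $\E[|B(1,D)|\one\{1\text{ is not accurate}\}]$. Mass transport gives the same bound on $T$. By Lemma \ref{lem:acc} and Cauchy--Schwarz, both bounds vanish as $n\to\infty$ and then $d\to\infty$. Lemma \ref{lem:local} now gives convergence of the mean.\qed

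\subsection{Proof of Theorem \ref{thm:comp}}

Proposition \ref{prp:chi} shows that (ii) implies (i). Theorem \ref{thm:be}, applied to the link count, shows that (i) implies (iii). The statements about the derivative and about almost every $\beta$ follow from Lemma \ref{lem:russo}. It remains to show that (iii) implies (ii), which we do by a Cram\'er--Rao argument.

Given the node variables, generate $\bN$ from independent indicators $I_e$ with means $p_e=q_iq_j$ for $e=ij$. Independently, give every pair the marks it would carry as a link of $\bN$. The variable $Z=\sum_e(I_e-p_e)$ has mean zero and variance $O(n)$. By (iii) and Cauchy--Schwarz,
\[\sum_e\E\big[p_e(1-p_e)\big(F_n(\bN+e)-F_n(\bN-e)\big)\big]=\cov(F_n,Z)\leq Cn.\]
Let $\deg_1$ be the degree of node $1$ in $\bL^\infty$. By symmetry across nodes,
\begin{equation}\label{eq:cr}
\sum_e\E\big[p_e(1-p_e)\big(\deg_1(\bN+e)-\deg_1(\bN-e)\big)\big]\leq C.
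\end{equation}
All terms are nonnegative, so we may keep only the pairs $e$ with an endpoint in $B(1,R)$. This restriction does not depend on $I_e$.

Replace $\deg_1$ by the degree $\deg_1^t$ at a finite date $t$. The restricted sum changes by at most
\[\E\Big[|\deg_1-\deg_1^t|\sum_{i\in B(1,R)}\sum_{j\neq i}(I_{ij}+q_iq_j)\Big].\]
Both factors have bounded moments of every order by Lemma \ref{lem:local}, uniformly in $t$. The process is monotone in $t$, so $\E|\deg_1-\deg_1^t|=|\E\deg_1-\E\deg_1^t|$. By (iii) and Lemma \ref{lem:local}, this converges to $|\mu(\beta)-\E\deg_o^t|$, which vanishes as $t\to\infty$. By H\"older's inequality, the replacement error vanishes as $n\to\infty$ and then $t\to\infty$.

After the replacement, the restricted sum is the expectation of
\[\sum_eI_e(1-p_e)\big(\deg_1^t(\bN)-\deg_1^t(\bN-e)\big),\]
taken over the same pairs. Since $\max_ep_e\to0$ in probability, Lemma \ref{lem:local} shows that this expectation converges to its counterpart on $T$. Let $t\to\infty$, using dominated convergence, and then $R\to\infty$. From \eqref{eq:cr} we obtain $\chi(\beta)\leq C$.\qed

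\end{document}
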